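# Optimal tolerance to gradient noise in distributed learning with biased compression

Claude

*Autonomous unpublished manuscript*

## Abstract

Error feedback makes distributed SGD converge under biased compression. The main theorem on this subject in Horváth's thesis allows the gradient noise of worker $i$ to have variance $B\|\nabla f_i(x)\|^2+C$. Its linear phase has time constant $(\delta+B)\kappa$, where $\delta$ is the compression parameter and $\kappa$ the condition number. Under the same assumptions, we give a method for $n$ workers with time constant
$$\delta\sqrt\kappa\,\ln(2n)+B\min\{\sqrt{\kappa/n},\ \kappa/n\},$$
whose sublinear terms do not depend on $\delta$. The new ingredient is that each worker evaluates its gradient at a private offset from the common model. We prove, for arbitrary randomized algorithms, that every noise-dependent term of our rate is optimal. We also prove that no method querying all workers at the same point can attain it. The rate improves on earlier ones even without compression.

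## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^d}\Big[f(x):=\frac1n\sum_{i=1}^nf_i(x)\Big],\tag{1}$$
where each $f_i$ is $L$-smooth and $\mu$-strongly convex. Worker $i$ observes gradients of $f_i$ with variance at most $B\|\nabla f_i(x)\|^2+C$, and it reaches the server through a possibly biased compressor with parameter $\delta\ge1$. Let $x^\star$ solve (1), let $f^\star=f(x^\star)$, and put
$$\kappa=\frac L\mu,\qquad R=\|x^0-x^\star\|,\qquad D=\frac1n\sum_{i=1}^n\|\nabla f_i(x^\star)\|^2,\qquad \sigma^2=C+BD .$$

The theorem labelled "Main" in Horváth's thesis [1, Section 4.7], obtained with Beznosikov, Richtárik and Safaryan [2], treats SGD with error feedback in this setting. After $K$ rounds it gives the error bound
$$\tilde{\mathcal O}\Big(A_3\,e^{-K/A_4}+\frac{A_2}{K}\Big),\tag{2}$$
where
$$A_2=\frac{C(1+1/n)+D(2B/n+3\delta)}{\mu},\qquad A_3=L(2\delta+B)R^2,\qquad A_4=28(2\delta+B)\kappa .$$

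Later work has largely settled the case $B=0$. Positive $B$ arises, for example, when gradients are estimated from random directional derivatives, and it creates a specific obstacle to acceleration. The noise scales with $\frac1n\sum_i\|\nabla f_i(x)\|^2$, while the progress of a server step scales with $\|\nabla f(x)\|^2$, which can be much smaller. We show how to overcome this obstacle and determine what it must cost.

## 2 Contributions

Throughout, $\tau_m:=B\min\{\sqrt{\kappa/m},\ \kappa/m\}$.

### 2.1 A faster method under the same assumptions

We propose accelerated error feedback with local offsets (Algorithm 1). Theorem 6.1 replaces $A_4$ by $\mathcal O(\delta\sqrt\kappa\ln(2n)+\tau_n)$ and the coefficient $A_2$ by $\sigma^2/(n\mu)$. The bound also contains a term of order $K^{-2}$, which we show to be unavoidable.

### 2.2 Matching lower bounds

Theorem 7.1 shows that all three noise-dependent terms of our complexity are necessary. It covers all randomized algorithms, even with unlimited communication.

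### 2.3 Necessity of private query points

In a range of horizons, every method that evaluates all local gradients at a common point has a worst-case error $\Omega(n)$ times larger than ours.

| Method | Scope | Rounds to reach error $\varepsilon$ |
|---|---|---|
| Error feedback [1] | general | $(\delta+B)\kappa+\frac{C+\delta D+BD/n}{\mu\varepsilon}$ |
| EControl [9] | $B=0$ | $\delta\kappa+\frac{C}{n\mu\varepsilon}+\frac{\delta^2\sqrt{LC}}{\mu\sqrt\varepsilon}$ |
| NEOLITHIC [11] | $B=0$ | $\delta\sqrt\kappa+\frac{C}{n\mu\varepsilon}$ |
| Accelerated SGD [13, 14] | $n=\delta=1$, $C=0$ | $(1+B)\sqrt\kappa$ |
| SGE [17], averaged gradient | $\delta=1$ | $\sqrt\kappa+\frac{B\kappa}{n}+\frac{\sigma^2}{n\mu\varepsilon}$ |
| **Algorithm 1** | general | $\delta\sqrt\kappa+\tau_n+\frac{\sigma^2}{n\mu\varepsilon}+\frac{\sqrt{LB\sigma^2}}{n\mu\sqrt\varepsilon}$ |
| **Lower bound** | all algorithms | $\sqrt\kappa+\tau_n+\frac{\sigma^2}{n\mu\varepsilon}+\frac{\sqrt{LB\sigma^2}}{n\mu\sqrt\varepsilon}$ |

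*Table 1: Complexities in our notation, without constants and logarithms.*

## 3 Related work

### 3.1 Error feedback

Error feedback was introduced in [3], and its analysis by virtual iterates is developed in [4]. Stich [5] and Gorbunov et al. [6] sharpened (2) to obtain a linear speedup in $n$. Compression of gradient differences [7, 8] removes the effect of heterogeneity, and EControl [9] merges it with error feedback in one message. Tight analyses of two specific methods appear in [10]. None of these methods is accelerated.

NEOLITHIC [11] and ADEF [12] are accelerated, but they assume $B=0$. Our treatment of compression builds on them. From [11] we take repeated compression of the residual. From [12] we take the idea of paying for compression errors with the Bregman divergences left over in Nesterov's analysis.

### 3.2 Multiplicative noise

For one worker, acceleration with $B>0$ is due to Vaswani et al. [13]; see also [14]. A distributed version is given in [15], under the extra assumption that $\frac1n\sum_i\|\nabla f_i\|^2$ is controlled by $\|\nabla f\|^2$.

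Without such an assumption, the variance of the averaged gradient is at most $\frac{4BL}{n}(f(x)-f^\star)+\frac{2\sigma^2}{n}$. Optimal methods for noise of this form [16, 17] then give the term $B\kappa/n$, which is not accelerated.

A dependence on $\sqrt{\kappa/n}$ is familiar from unbiased compression [18]. There the algorithm chooses the vector that gets perturbed, so it can subtract a control variate first. Oracle noise does not allow this.

### 3.3 Other ideas used

Our offsets resemble elastic averaging [19] and the mixture objective of [20], although we use them to solve the original problem (1). The lower bounds use Nesterov's quadratic [21], zero-respecting algorithms [22], and random masking of coordinates [23]. The passage to arbitrary algorithms is a variant of the random embeddings in [22–24].

## 4 Notation and assumptions

In one *round*, each worker makes at most one oracle call and sends at most one compressed vector. As in [1], broadcasts are not compressed. The symbols $\mathcal O$ and $\Omega$ hide only absolute constants.

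**Assumption 4.1.** Each $f_i$ is $L$-smooth and $\mu$-strongly convex, with $\mu>0$.

**Assumption 4.2.** Queried at $x$, the oracle of worker $i$ returns $\nabla f_i(x)+\xi_i$. Given the past, the errors of different workers are independent, and
$$\mathbf E\,\xi_i=0,\qquad \mathbf E\|\xi_i\|^2\le B\|\nabla f_i(x)\|^2+C .$$

**Assumption 4.3.** Given the past, each call of a compressor on an input $v$ satisfies $\mathbf E\|\mathcal C(v)-v\|^2\le(1-1/\delta)\|v\|^2$.

These are the conditions behind (2). Independence across workers is used in the proof given in [1].

## 5 Accelerated error feedback with local offsets

The method has a real parameter $m\in[1,n]$, whose main value is $m=n$. Given a budget of $K$ rounds, set
$$\gamma=\frac1{32L},\qquad\theta=\frac1{16\sqrt\kappa},\qquad T_m=\delta\sqrt\kappa\ln(400m)+16\tau_m,\qquad b_0=\frac{T_m}{\sqrt\kappa},\qquad N=\Big\lfloor\frac K{6b_0}\Big\rfloor .$$
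The batch sizes and local stepsizes are
$$b_t=b_0\Big(1+\frac\theta8\Big)^{\max\{t-N,0\}},\qquad \eta_t=\begin{cases}\dfrac{4\gamma B}{mb_t}&\text{if }m\le\kappa,\\[2mm]0&\text{if }m>\kappa.\end{cases}$$
No knowledge of $C$, $D$ or $R$ is needed. A bar denotes an average over workers.

> **Algorithm 1.** Start with $z^0=x^0$ and $u_i^0=e_i^0=h_i^0=0$. For $t=0,1,\dots$:
>
> 1. The server broadcasts $y^t=(1-\theta)x^t+\theta z^t$.
> 2. Worker $i$ computes the mean $g_i^t$ of $\lceil b_t\rceil$ stochastic gradients at $y^t+(1-\theta)u_i^t$. It updates its offset by
> $$u_i^{t+1}=(1-\theta)u_i^t-\eta_tg_i^t .$$
> 3. Worker $i$ sets $r_i=e_i^t+g_i^t-h_i^t$. It then repeats $\lceil b_t\rceil$ times: send $c=\mathcal C(r_i)$ and replace $r_i$ by $r_i-c$.
> 4. Worker $i$ sets $e_i^{t+1}=(1-\theta)r_i$, and obtains $h_i^{t+1}$ by adding its messages to $h_i^t$.
> 5. The server computes $\bar h^{t+1}$ from $\bar h^t$ and the messages, and sets
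> $$x^{t+1}=y^t-\gamma\bar h^{t+1},\qquad z^{t+1}=(1-\theta)\Big(z^t-\frac\gamma\theta\bar h^{t+1}\Big)+\theta y^t .$$
>
> Iteration $t$ takes $2\lceil b_t\rceil$ rounds. The output $\hat x^K$ is the last $x^t$ available after $K$ rounds.

Step 2 addresses the obstacle described in Section 1. It lowers $\frac1n\sum_if_i(x+u_i)$ by about $\frac{\eta_t}{n}\sum_i\|\nabla f_i\|^2$. This decrease has the same form as the multiplicative noise entering the momentum sequence $z^t$, and $\eta_t$ is chosen so that it covers that noise. The factor $1-\theta$ keeps the offsets small.

## 6 Complexity theory

**Theorem 6.1 (Main).** *Let Assumptions 4.1–4.3 hold, and let $m\in[1,n]$ and $K\ge1$. Define*
$$\mathcal E_K=\Big(LR^2+\frac D{mL}\Big)\exp\Big(-\frac K{192\,T_m}\Big)+\frac{\sigma^2}{m\mu K}.$$
*The output of Algorithm 1 satisfies*
$$\mu\,\mathbf E\|\hat x^K-x^\star\|^2=\mathcal O(\mathcal E_K),\qquad \mathbf Ef(\hat x^K)-f^\star=\mathcal O\Big(\Big(1+\frac{B\kappa}{mK}\Big)\mathcal E_K\Big).$$
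*If $\delta=1$, the factor $\delta\ln(400m)$ in the definition of $T_m$ may be replaced by $2$.*

The proof is in Appendix A. We note three consequences.

**Round complexity.** Take $m=n$. For $K\ge T_n$ we have $B\kappa/(nK)\le\sqrt\kappa$. Hence error $\varepsilon$ is reached with
$$K=\mathcal O\bigg(\big(\delta\sqrt\kappa\ln(2n)+\tau_n\big)\ln\Big(2+\frac{\kappa(LR^2+D/L)}{\varepsilon}\Big)+\frac{\sigma^2}{n\mu\varepsilon}+\frac{\sqrt{LB\sigma^2}}{n\mu\sqrt\varepsilon}\bigg).\tag{3}$$

**Comparison with (2).** One choice of $m$ improves the exponent of (2) without worsening any other term. Take $m=\min\{n,1+B/\delta\}$. Then $T_m\le17(\delta+B)\sqrt\kappa$, and both $\sigma^2/(m\mu)$ and $DT_m/(mL)$ are $\mathcal O(A_2)$. For $K\ge A_4$, Theorem 6.1 therefore gives
$$\mathbf Ef(\hat x^K)-f^\star=\mathcal O\Big(LR^2e^{-\Omega(\sqrt\kappa\,K/A_4)}+\frac{A_2}K\Big).$$
For $K<A_4$, the bound (2) is no smaller than the initial error.

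**Comparison without compression.** The last term of (3) is the geometric mean of $B\kappa/n$ and $\sigma^2/(n\mu\varepsilon)$. So for $\delta=1$ our entry in Table 1 is never worse than that of SGE. When $C=D=0$ one could also use a single worker, so earlier results give the noise term $\min\{B\sqrt\kappa,\,B\kappa/n\}$. At $n=\sqrt\kappa$ this equals $B\kappa^{1/2}$, whereas $\tau_n=B\kappa^{1/4}$.

## 7 Lower bounds

In this section an *algorithm* is any randomized rule that picks one query per worker in each of $K$ rounds and then returns a point $\hat x$. It may use all earlier answers of all workers. It is a *common-point* algorithm if the $n$ queries of each round coincide. The distributed methods of [1, 5, 8, 9, 11, 12] are of this type.

**Theorem 7.1.** *There is an absolute constant $c>0$ with the following property. Let $n\ge2$, $\kappa\ge32$, $B,R>0$, $C,D\ge0$ and $K\ge1$, and fix an algorithm. Each bound below holds on some quadratic instance that satisfies Assumptions 4.1 and 4.2, $\|x^0-x^\star\|\le R$ and $\frac1n\sum_i\|\nabla f_i(x^\star)\|^2\le D$. The dimension may depend on all parameters.*

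*(i) Even when $C=D=0$,*
$$\mathbf Ef(\hat x)-f^\star\ge c\,\mu R^2\exp\Big(-\frac{K}{c(\sqrt\kappa+\tau_n)}\Big).$$

*(ii) If $K\ge B/n$, then*
$$\mathbf Ef(\hat x)-f^\star\ge c\Big(1+\frac{B\kappa}{nK}\Big)\min\Big\{\mu R^2,\frac{\sigma^2}{n\mu K}\Big\}.$$

*(iii) If the algorithm is common-point and $B/n\le K\le B\kappa/(192n)$, then*
$$\mathbf Ef(\hat x)-f^\star\ge c\,\frac{B\kappa}{nK}\min\Big\{\mu R^2,\frac{C}{\mu K}\Big\}.$$

The proof is in Appendix B.

**Optimality.** Let $\varepsilon/(\mu R^2)$ be below a small absolute constant. To reach error $\varepsilon$, part (i) forces $K\ge\tau_n\ge B/n$, so part (ii) applies as well. Every algorithm therefore needs
$$K=\Omega\bigg((\sqrt\kappa+\tau_n)\ln\frac{\mu R^2}\varepsilon+\frac{\sigma^2}{n\mu\varepsilon}+\frac{\sqrt{LB\sigma^2}}{n\mu\sqrt\varepsilon}\bigg).$$
If $\delta=1$ or $\delta\sqrt\kappa\ln(2n)=\mathcal O(\tau_n)$, this differs from our upper bound only in constants and in the argument of the logarithm.

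For the compression term, He et al. [11, Theorem 2] show that zero-respecting algorithms need $\Omega(\delta\sqrt\kappa\ln(\mu R^2/\varepsilon))$ rounds when $n\ge2$, $\varepsilon$ is small and $D$ is unrestricted.

**Private query points.** Let $D=0$ and $\mu R^2=C/(\mu K)$, and suppose that
$$192\,T_n\ln(n\kappa)\le K\le \frac{B\kappa}{192n}.$$
For fixed $n$, $B$ and $\delta$, this range is nonempty once $\kappa$ is large. In it, Algorithm 1 has error $\mathcal O\big(LBC/(n^2\mu^2K^2)\big)$. By (iii), every common-point algorithm has worst-case error $\Omega\big(LBC/(n\mu^2K^2)\big)$.

## 8 Concluding remarks

We have found the optimal dependence on gradient noise in the setting of the main theorem of [1], and attained it with an arbitrary contractive compressor. Two questions about the compression term are not resolved here. Our time constant has a factor $\ln(2n)$ that the lower bound of [11] lacks. Moreover, that lower bound does not describe the best dependence on $\delta$ when $D$ is small.

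## Appendix A: Proof of Theorem 6.1

### A.1 Technicalities

An $L$-smooth, $\mu$-strongly convex function $\psi$ satisfies [21]
$$\psi(a)-\psi(a')-\langle\nabla\psi(a'),a-a'\rangle\ge\max\Big\{\frac\mu2\|a-a'\|^2,\ \frac1{2L}\|\nabla\psi(a)-\nabla\psi(a')\|^2\Big\}.\tag{4}$$
If also $\psi\ge0$, then $\|\nabla\psi\|^2\le2L\psi$. Smoothness and Young's inequality then give
$$\psi(a)\le2\psi(a')+L\|a-a'\|^2.\tag{5}$$

We collect the workers' vectors into tuples $a=(a_1,\dots,a_n)$, with inner product $\langle a,a'\rangle=\frac1n\sum_i\langle a_i,a_i'\rangle$. A vector of $\mathbb R^d$ is identified with a constant tuple. Note that $\|\bar a\|\le\|a\|$.

Fix an iteration, drop the index $t$, and mark the next iteration by $+$. Until Section A.4, expectations are conditional on the start of this iteration. Define
$$X=x+u,\qquad Y=y+(1-\theta)u,\qquad \tilde z=z-\frac\gamma\theta\bar e,$$
$$p_i=\nabla f_i(Y_i),\qquad q_i=\nabla f_i(X_i),\qquad p_i^\star=\nabla f_i(x^\star),\qquad \xi=g-p .$$
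Let $r$ be the residual at the end of Step 3. Then $h^+=g+e-r$, and substitution gives
$$Y=(1-\theta)X+\theta z,\qquad X^+=Y-\gamma(\bar g+\bar e-\bar r)-\eta g,\qquad \tilde z^+=(1-\theta)\Big(\tilde z-\frac\gamma\theta\bar g\Big)+\theta y.\tag{6}$$

Put $V=\mathbf E\|\xi\|^2$, $Q=\mathbf E\|r\|^2$, $S=\mathbf E\|X^+-Y\|^2$ and $\rho=1/(400m)$. By Assumption 4.2,
$$V\le\frac{B\|p\|^2+C}b,\qquad \mathbf E\|\bar g\|^2=\|\bar p\|^2+\frac Vn\le\|\bar p\|^2+\frac Vm.\tag{7}$$
Since $(1-1/\delta)^{\lceil b\rceil}\le\rho$, Assumption 4.3 gives
$$Q\le\rho\big(\|e+p-h\|^2+V\big)\le3\rho\big(\|e\|^2+\|q-h\|^2+\|p-q\|^2+V\big).\tag{8}$$
The term $\delta\ln(400m)$ in $b_0$ is used only for (8) and to ensure $b_0\ge2$. This justifies the last sentence of the theorem.

We use the potentials
$$\Phi=\frac1n\sum_if_i(X_i)-f^\star,\qquad Z=\frac{\theta^2}{2\gamma(1-\theta)}\|\tilde z-x^\star\|^2,\qquad W=\gamma\|e\|^2+20\gamma\rho\|q-h\|^2 .$$
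The first of these can be negative. We write $\Phi_Y$ for $\Phi$ with $Y$ in place of $X$. Note that $\theta^2/\gamma=\mu/8$ and $\theta\le1/16$.

### A.2 Progress in one iteration

**Lemma A.1.** *We have*
$$\begin{aligned}\mathbf E[\Phi^++Z^++W^+]\le{}&(1-\theta)(\Phi+Z+W)+\frac{\theta\mu}4\|u\|^2-(\eta-4L\eta^2)\|p\|^2\\&-\frac\theta{4L}\|p-p^\star\|^2+\Big(\frac\gamma m+4L\eta^2\Big)V .\end{aligned}$$

*Proof.* Apply (4) to $f_i$ with $a'=Y_i$ twice. For $a=X_i$, use the second lower bound, with weight $1-\theta$. For $a=x^\star$, use the mean of the two lower bounds, with weight $\theta$. By the first identity in (6),
$$\Phi_Y\le(1-\theta)\Phi+\theta\langle\bar p,z-x^\star\rangle-\frac{\|p-q\|^2}{4L}-\frac{\theta\mu}4\|Y-x^\star\|^2-\frac\theta{4L}\|p-p^\star\|^2.\tag{9}$$
Smoothness, the second identity in (6), and $\langle\bar p,\bar r\rangle\le\frac14\|\bar p\|^2+\|r\|^2$ give
$$\mathbf E\Phi^+\le\Phi_Y-\frac{3\gamma}4\|\bar p\|^2-\gamma\langle\bar p,\bar e\rangle-\eta\|p\|^2+\gamma Q+\frac L2S.\tag{10}$$
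The third identity in (6), convexity of $\|\cdot\|^2$, and (7) give
$$\mathbf EZ^+\le(1-\theta)Z-\theta\langle\bar p,\tilde z-x^\star\rangle+\frac\gamma2\Big(\|\bar p\|^2+\frac Vm\Big)+\frac{\theta\mu}8\|y-x^\star\|^2.\tag{11}$$

Add (9)–(11). The inner products cancel because $\theta(z-\tilde z)=\gamma\bar e$. Using $\|y-x^\star\|^2\le2\|Y-x^\star\|^2+2\|u\|^2$, we obtain
$$\begin{aligned}\mathbf E[\Phi^++Z^+]\le{}&(1-\theta)(\Phi+Z)+\frac{\theta\mu}4\|u\|^2-\eta\|p\|^2-\frac\theta{4L}\|p-p^\star\|^2\\&-\frac\gamma4\|\bar p\|^2-\frac{\|p-q\|^2}{4L}+\frac{\gamma V}{2m}+\gamma Q+\frac L2S.\end{aligned}\tag{12}$$

It remains to control the compression terms. Since $q^+-h^+=(q^+-p)-\xi-e+r$ and $\|q^+-p\|\le L\|X^+-Y\|$,
$$\mathbf EW^+\le\gamma Q+\frac\gamma{5m}\big(L^2S+V+\|e\|^2+Q\big).$$
By (6), (7) and $4L\gamma=1/8$,
$$LS\le\frac\gamma8\Big(\|\bar p\|^2+\frac Vm+\|e\|^2+Q\Big)+4L\eta^2(\|p\|^2+V).$$
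Combine these two bounds using $\gamma L^2/5\le L/2$, and then apply (8):
$$\begin{aligned}\gamma Q+\frac L2S+\mathbf EW^+&\le\frac\gamma8\|\bar p\|^2+3\gamma Q+\frac\gamma3\Big(\|e\|^2+\frac Vm\Big)+4L\eta^2(\|p\|^2+V)\\&\le\frac\gamma8\|\bar p\|^2+\frac W2+\frac{\gamma V}{2m}+\frac{\|p-q\|^2}{4L}+4L\eta^2(\|p\|^2+V).\end{aligned}$$
The last step uses $\frac13+\frac9{400}\le\frac12$ and $9\gamma\rho\le\frac1{4L}$. Together with (12), this proves the lemma. ∎

### A.3 Absorbing the multiplicative noise

Let $U=\frac\theta{4\eta}\|u\|^2$ if $\eta>0$. If $\eta=0$, the offsets vanish at all times and we put $U=0$. Define
$$\Gamma=\Phi+\frac U2+\frac{2\eta D}\theta,\qquad\Psi=\Gamma+\frac U2+Z+W .$$
Let $\varphi_i(a)=f_i(a)-f_i(x^\star)-\langle p_i^\star,a-x^\star\rangle$. Since $\bar p^\star=0$ and $\|p^\star\|^2=D$, Young's inequality gives
$$\Gamma\ge\Phi-\langle p^\star,u\rangle=\frac1n\sum_i\varphi_i(X_i)\ge\frac\mu2\|X-x^\star\|^2.\tag{13}$$
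In particular, all four terms of $\Psi$ are nonnegative.

**Lemma A.2.** *We have*
$$\mathbf E\Psi^+\le\Big(1-\frac\theta2\Big)\Psi+\frac{8\gamma\sigma^2}{mb}.$$

*Proof.* **Case $\eta=0$.** Here $B=0$ or $m>\kappa$. In both situations $B/(mb)\le\theta$. By (7) and $\|p\|^2\le2\|p-p^\star\|^2+2D$,
$$\frac\gamma mV\le2\gamma\theta\|p-p^\star\|^2+\frac{2\gamma\sigma^2}{mb}.$$
Since $2\gamma\le1/(4L)$, Lemma A.1 gives the claim.

**Case $\eta>0$.** Here $m\le\kappa$ and $b\ge16B/\sqrt m$, so $\eta\le\gamma/(4\sqrt m)$. It follows that
$$4L\eta\le\frac1{32},\qquad 4L\eta^2\le\frac\gamma{128m},\qquad\theta\eta\le\frac\gamma{64m},\qquad\mu\eta\le\frac\theta8.\tag{14}$$
By convexity,
$$\mathbf E\|u^+\|^2=\|(1-\theta)u-\eta p\|^2+\eta^2V\le(1-\theta)\|u\|^2+\frac{\eta^2}\theta\|p\|^2+\eta^2V .$$
We also have $\eta/\eta^+\le1+\theta/8$ and $\frac{\theta\mu}4\|u\|^2=\mu\eta U\le\frac\theta8U$. Therefore
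$$\mathbf EU^++\frac{\theta\mu}4\|u\|^2\le\Big(1-\frac{3\theta}4\Big)U+\frac\eta3\|p\|^2+\frac{\theta\eta}3V .$$
Add this to Lemma A.1. By (14), (7) and the definition of $\eta$, the terms containing $\|p\|^2$ and $V$ sum to at most
$$-\frac\eta2\|p\|^2+\frac{2\gamma}mV\le\frac{2\gamma C}{mb}.$$
Finally, use $\eta^+\le\eta$ and $(1-\frac{3\theta}4)U=(1-\theta)\frac U2+(1-\frac\theta2)\frac U2$ to get
$$\mathbf E\Psi^+\le(1-\theta)(\Gamma+Z+W)+\Big(1-\frac\theta2\Big)\frac U2+2\eta D+\frac{2\gamma C}{mb}.$$
The claim follows from $2\eta D=8\gamma BD/(mb)$. ∎

### A.4 Completing the proof

Let $A=LR^2+D/(mL)$ and $\nu=32\gamma\sigma^2/(m\theta)$. We claim that
$$\mathbf E\Psi_t\le(1-\theta/2)^tA+\nu/b_t.\tag{15}$$
At $t=0$ we have $U=0$ and
$$\Phi\le\frac{LR^2}2,\qquad Z\le\frac{\mu R^2}{15},\qquad W\le\frac{L^2R^2+D}{320mL},\qquad\frac{2\eta_0D}\theta\le\frac\nu{b_0}.$$
So (15) holds at $t=0$. The induction step follows from Lemma A.2 and $(1-\theta/4)/b_t\le1/b_{t+1}$.

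Let $s$ be the number of iterations completed within $K$ rounds, so that $\hat x^K=x^s$. Iteration $t$ takes at most $3b_t$ rounds. The first $N$ iterations thus take at most $K/2$ rounds, and $s\ge N$. The next iteration after the completed ones does not fit in the budget, so
$$\frac K2<3\sum_{t=N}^sb_t\le\frac{27b_s}\theta .$$
Hence $b_s\ge\theta K/54$, and $\nu/b_s=\mathcal O(\sigma^2/(m\mu K))$. Also $(1-\theta/2)^N\le2\exp(-K/(192T_m))$. By (15), $\mathbf E\Psi_s=\mathcal O(\mathcal E_K)$.

At iteration $s$, (13) and (14) give
$$\mu\|x-x^\star\|^2\le2\mu\|X-x^\star\|^2+2\mu\|u\|^2\le4\Gamma+U\le4\Psi .$$
Applying (5) to each $\varphi_i$ gives
$$f(x)-f^\star=\frac1n\sum_i\varphi_i(x)\le2\Gamma+L\|u\|^2\le\Big(2+\frac{8L\eta_s}\theta\Big)\Psi .$$
Since $8L\eta_s/\theta\le B/(m\theta b_s)=\mathcal O(B\kappa/(mK))$, both bounds follow. ∎

## Appendix B: Proof of Theorem 7.1

The auxiliary notation of Appendix A is not used here. By translation we take $x^0=0$.

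### B.1 Reduction to zero-respecting algorithms

Call a coordinate *known* once it has been nonzero in some oracle answer. An algorithm is *zero-respecting* if its queries and its output are supported on coordinates known from earlier rounds.

**Lemma B.1.** *Let quadratics $f_i$ on $\mathbb R^d$ satisfy Assumption 4.1. Let their oracles $G_i$ satisfy Assumption 4.2 with parameters $(B/2,C)$, where $B>0$. Suppose that every $K$-round zero-respecting algorithm has error at least $\Delta$ with probability at least $1/2$.*

*Then every $K$-round algorithm has expected error at least $\Delta/8$ on some quadratic instance with noise parameters $(B,C)$ and the same $L,\mu,R,D$. The same implication holds within the class of common-point algorithms.*

*Proof.* Choose $\alpha\in(0,1/2]$ so small that
$$\frac B2(1+2\kappa\alpha)^2+4\kappa^2\alpha\le B,\qquad4\kappa\alpha^2\le1,\qquad nK\alpha\le\frac18 .$$
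Then choose an integer $M\ge8(nK+1)d/\alpha^2$.

**The instance.** Draw $\pi_1,\dots,\pi_d$ independently and uniformly from $\{1,\dots,M\}$. For $v=(v_1,\dots,v_d)\in(\mathbb R^M)^d$, let $\Pi v=(v_{s,\pi_s})_{s\le d}$ and $v^\perp=v-\Pi^\top\Pi v$. Define
$$F_i(v)=f_i(\Pi v)+\frac\mu2\|v^\perp\|^2 .$$
This preserves $L,\mu,R,D$. Moreover, $\|\nabla F_i(v)\|^2=\|\nabla f_i(\Pi v)\|^2+\mu^2\|v^\perp\|^2$.

Say that $v$ *touches* $s$ if $|v_{s,\pi_s}|>\alpha\|v_s\|$. Let $w=w(v)$ be $\Pi v$ with its untouched coordinates set to zero. Then
$$\|\Pi v-w\|\le2\alpha\|v^\perp\|\le\frac{2\alpha}\mu\|\nabla F_i(v)\|.\tag{16}$$
Put $\beta_i=\nabla F_i(v)-\Pi^\top\nabla f_i(w)-\mu(v-\Pi^\top w)$. Both $\nabla f_i-\mu\,\mathrm{Id}$ and $\nabla f_i$ are $L$-Lipschitz, so (16) gives
$$\|\beta_i\|\le2\kappa\alpha\|\nabla F_i(v)\|,\qquad\|\nabla f_i(w)\|\le(1+2\kappa\alpha)\|\nabla F_i(v)\| .$$
The oracle for $F_i$ draws a fresh $\zeta\sim\mathrm{Bernoulli}(\alpha)$ and returns
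$$\Pi^\top G_i(w)+\mu(v-\Pi^\top w)+\frac\zeta\alpha\beta_i .$$
It is unbiased. Its variance is at most $\frac B2\|\nabla f_i(w)\|^2+C+\|\beta_i\|^2/\alpha$, which is at most $B\|\nabla F_i(v)\|^2+C$ by the choice of $\alpha$.

**The simulation.** Given an algorithm $\mathcal A$, define $\mathcal A'$ for the original instance as follows. It draws $\pi$ and runs $\mathcal A$. For a query $v$ of $\mathcal A$, let $w'$ be $w(v)$ with all unknown coordinates set to zero. Then $\mathcal A'$ queries $w'$ and passes $\Pi^\top G_i(w')+\mu(v-\Pi^\top w')$ to $\mathcal A$. The output of $\mathcal A$ is converted in the same way as a query. Thus $\mathcal A'$ is zero-respecting, and it is common-point if $\mathcal A$ is.

The simulation does not use $\pi_s$ until $s$ becomes known, so $\pi_s$ remains conditionally uniform until then. At most $\alpha^{-2}$ entries of a block $v_s$ exceed $\alpha\|v_s\|$ in absolute value. Hence the probability that some query or the output touches an unknown coordinate is at most $(nK+1)d/(M\alpha^2)\le1/8$. The probability that some $\zeta$ equals $1$ is also at most $1/8$. Outside these two events, the simulated and real runs coincide.

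Let $F=\frac1n\sum_iF_i$. By (5) and (16),
$$f(w(v))-f^\star\le2\big(f(\Pi v)-f^\star\big)+4L\alpha^2\|v^\perp\|^2\le2\big(F(v)-\min F\big).$$
So $\mathcal A$ has error at least $\Delta/2$ with probability at least $1/4$. Averaging over $\pi$ gives a fixed instance with expected error at least $\Delta/8$. ∎

Our oracles use the following masking operation. For a vector $a\ne0$ and a budget $\omega\ge0$, let $\mathcal M(a,\omega)$ equal $a/\chi$ with probability $\chi=\|a\|^2/(\|a\|^2+\omega)$, and zero otherwise. Put $\mathcal M(0,\omega)=0$. Then $\mathcal M(a,\omega)$ has mean $a$ and variance at most $\omega$. If $\|a\|^2\le\epsilon\omega$, it is nonzero with probability at most $\epsilon$. All masks are drawn independently.

### B.2 Proof of part (i)

**The functions.** Let $\lambda\in[\mu,L/32]$ and $\phi^2=8\lambda/L\le1/4$. Let $q\in(0,1)$ solve $\lambda(1-q)^2=\mu q$. Then
$$q\ge\frac13,\qquad\ln\frac1q\le q^{-1/2}-q^{1/2}=\sqrt{\mu/\lambda}.$$
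For $x\in\mathbb R^{2K}$ and $a>0$, let
$$h(x)=\frac\lambda2\Big[(x_1-a)^2+\sum_{j<2K}(x_{j+1}-x_j)^2+(1-q)x_{2K}^2\Big]+\frac\mu2\|x\|^2 .$$
Its gradient vanishes at $x_j^\star=aq^j$. Choose $a$ so that $\|x^\star\|=R$.

We attach to each link $j<2K$ a private chain for each worker. Introduce variables $y_{ijl}$ for $1\le l\le K+1$, and use the abbreviation $y_{ij0}=\phi(x_{j+1}-qx_j)$. Define
$$f_i(x,y)=h(x)+\frac L{16}\sum_{j<2K}\sum_{l=1}^{K+1}(y_{ijl}-y_{ij,l-1})^2+\frac\mu2\|y\|^2 .$$
Each $f_i$ is $\mu$-strongly convex, with smoothness constant at most $4\lambda+\mu+L/2\le L$. Since $x^\star_{j+1}=qx^\star_j$, every $f_i$ is minimized at $(x^\star,0)$. Thus $D=0$.

**The oracles.** Let $H_{ij}$ be the norm of the gradient of $f_i$ with respect to $(y_{ijl})_{l\ge1}$. The oracle of worker $i$ returns:

- $\partial_{x_1}f_i$ exactly;
- $\mathcal M(\partial_{x_{j+1}}f_i,\frac B4H_{ij}^2)$ in coordinate $x_{j+1}$, for $1\le j<2K$;
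- $\mathcal M(\nabla_yf_i,\frac B4\|\nabla_yf_i\|^2)$ in the coordinates $y$.

The total variance is at most $\frac B2\|\nabla f_i\|^2$.

Consider a zero-respecting algorithm. Let $J_k$ be the largest $j$ such that $x_j$ is known after round $k$, with $J_0=0$. By induction, $J_k$ grows by at most one per round, and no $y_{ijl}$ with $j>J_k$ is known. In particular $J_K\le K$, and the final error is at least
$$\frac\mu2\sum_{j>J_K}(x_j^\star)^2\ge\frac\mu4R^2q^{2J_K}\ge\frac\mu4R^2\exp\big(-2J_K\sqrt{\mu/\lambda}\big).\tag{17}$$

If $\tau_n\le\sqrt\kappa$, take $\lambda=L/32$. Then (17), $J_K\le K$ and Lemma B.1 prove (i). Otherwise take $\lambda=\max\{\mu,L/(32n)\}$, so that $n\phi^2\ge1/4$. We now bound $J_K$ for this choice.

**The probability of advancing.** Suppose the current level is $j\ge1$. Fix a worker $i$ and write $y_l$ for $y_{ijl}$ at its query. Let $l_i\le K-1$ be the largest known index in this chain, or zero if there is none.

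For $1\le l\le K$ we have $\partial_{y_l}f_i=\frac L8(2y_l-y_{l-1}-y_{l+1})+\mu y_l$. Hence
$$|y_{l-1}|\le\frac{8H_{ij}}L+3|y_l|+|y_{l+1}| .$$
Starting from $y_{l_i+1}=y_{l_i+2}=0$, backward induction gives $|y_0|,|y_1|\le4^{l_i}\cdot8H_{ij}/L$. Since $y_0=-\phi qx_j$ at the query,
$$|\partial_{x_{j+1}}f_i|=\frac{L\phi}8\Big|\frac{y_0}q+y_0-y_1\Big|\le5\phi\,4^{l_i}H_{ij}.$$
So this query reveals $x_{j+1}$ with probability at most $100\phi^216^{l_i}/B$.

When level $j$ is entered, every $l_i$ is zero. Only worker $i$ can increase $l_i$. It does so by at most one per round, with conditional probability at most $4/B$. Let $s=\lfloor B/(480n\phi^2)\rfloor\le B/120$. Conditionally on the history at entry, during the next $s$ rounds we have
$$\mathbf E\,16^{l_i}\le(1+60/B)^s\le2 .$$
By a union bound, the level is left during those rounds with probability at most $200ns\phi^2/B\le1/2$.

**Counting levels.** Call an entered level *slow* if it is not left during the next $s$ rounds, counting only rounds up to $K$. Each entered level $j\ge1$ is slow with conditional probability at least $1/2$. There are at most $1+K/(s+1)$ slow levels. Therefore
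$$\mathbf EJ_K\le2+\frac{2K}{s+1}\le2+\frac{960Kn\phi^2}B .$$
By Markov's inequality, $J_K\le4+1920Kn\phi^2/B$ with probability at least $1/2$. Moreover,
$$\frac{n\phi^2}B\sqrt{\frac\mu\lambda}=\frac8B\max\Big\{\frac n\kappa,\sqrt{\frac n{32\kappa}}\Big\}\le\frac8{\tau_n}.$$
On that event, (17) is at least $\frac\mu4R^2\exp(-8-30720K/\tau_n)$. Lemma B.1 completes the proof. ∎

### B.3 Proof of parts (ii) and (iii)

Let $a_1,\dots,a_n\in\mathbb R^n$ be the unit vertices of a regular simplex centered at zero. Then $\sum_ia_i=0$, and $\|a_i-a_j\|\ge\sqrt2$ for $i\ne j$. Put $\phi^2=B/(24nK)\le1/24$. For real parameters $r,t$, define on $\mathbb R\times\mathbb R^n$
$$f_i(x,y)=\frac L4\|y-\phi(x-r)a_i\|^2+\mu(x-t)^2 .$$
The smoothness constant is at most $\frac L2(1+\phi^2)+2\mu\le L$. Strong convexity with constant $\mu$ follows from $\|y\|^2\le2\|y-\phi xa_i\|^2+2\phi^2x^2$. The average is
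$$f(x,y)=\frac L4\|y\|^2+\frac{L\phi^2}4(x-r)^2+\mu(x-t)^2 .$$
Its minimizer has the form $(x^\star,0)$, and every $y$ satisfies
$$f(0,y)-f^\star\ge\Big(1+\frac{B\kappa}{96nK}\Big)\mu(x^\star)^2.\tag{18}$$

The oracle returns $P_i=\nabla_yf_i$ exactly, and it returns $\mathcal M(\partial_xf_i,\frac B2\|P_i\|^2+C)$ in coordinate $x$. While $x$ is unknown, zero-respecting queries have $x=0$. At such a query,
$$P_i=\frac L2(y+\phi ra_i),\qquad(\partial_xf_i)^2=\big(\phi\langle a_i,P_i\rangle+2\mu t\big)^2\le2\phi^2\|P_i\|^2+8\mu^2t^2.\tag{19}$$

**Part (ii).** Suppose that $t^2\le C/(32\mu^2nK)$. By (19), each query reveals $x$ with probability at most $1/(4nK)$. So (18) applies to the output with probability at least $3/4$. We use two choices of parameters.

1. Take $r=t$ with $t^2=\min\{R^2,C/(32\mu^2nK)\}$. Then $x^\star=t$, and all local gradients vanish at the minimizer.
2. Take $t=0$, and choose $r$ so that $(x^\star)^2=\min\{R^2,\phi^2D/(4\mu^2)\}$. The optimality condition is $\frac{L\phi^2}2(r-x^\star)=2\mu x^\star$. It gives $\nabla f_i(x^\star,0)=(0,2\mu x^\star a_i/\phi)$, whose squared norm is at most $D$.

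Both instances are admissible, and one of them has
$$(x^\star)^2\ge\min\Big\{R^2,\frac{\sigma^2}{192\mu^2nK}\Big\}.$$
Now (18) and Lemma B.1 prove (ii).

**Part (iii).** Take $r=t$ with $t^2=\min\{R^2,C/(32\mu^2K)\}$. Again $x^\star=t$, and all local gradients vanish at the minimizer. By (19), any single query reveals $x$ with probability at most $1/(4K)$.

At a common query with $x=0$, the vectors $P_i$ are at pairwise distance at least $L\phi|t|/\sqrt2$. Hence all workers but at most one satisfy $\|P_i\|^2\ge L^2\phi^2t^2/8$. The upper bound on $K$ gives $\kappa\phi^2\ge8$, so these workers have $8\mu^2t^2\le\phi^2\|P_i\|^2$. By (19), each of them reveals $x$ with probability at most $6\phi^2/B=1/(4nK)$.

Over $K$ rounds, $x$ is therefore revealed with probability at most $\frac14+\frac14$. Now (18) and the common-point version of Lemma B.1 prove (iii). ∎
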